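# Exact Connectionist Energy Minimization in Logarithmic Time with Noisy Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm *activate* of Pinkas and Dechter finds a global energy minimum of a tree network in linear time, and in the worst case no distributed algorithm is faster. We ask how much time is needed when the biases are slightly imprecise. The weights are arbitrary numbers in $[-1,1]$, and the $n$ biases are independent with arbitrary densities bounded by $\phi$, so the noise may be much weaker than the weights. The answer for trees is $\Theta(\phi^2\log n)$ rounds. The same answer holds for cyclic networks with narrow cuts, such as rings and strips, whatever the signs of the weights. It is attained by uniform, self-stabilizing algorithms that find the *exact* minimum with high probability under every fair scheduler. The main tool is a sharp memory-loss theorem for products of independent max-plus matrices, which assumes neither stationarity nor monotonicity. On the negative side, bounded treewidth is not enough: some networks of bounded degree and treewidth, with $\phi=O(\log^2 n)$, require $n^{1/5}$ rounds. Finally, we give a logarithmic bound for networks with a small cycle-cutset, and show that for fixed $\phi$ every network can be optimized in $o(n)$ rounds.

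## 1. Introduction

A symmetric network searches for a zero/one assignment that minimizes a quadratic energy function. Pinkas and Dechter (1995) gave an activation function that solves this problem exactly on trees, and extended it to cyclic networks by conditioning on a cycle-cutset. Their algorithm directs the tree toward a root and sends values to the root and back, which takes linear time on a chain. They also showed that deterministic uniform algorithms cannot always succeed on chains under a synchronous scheduler, or on rings under a central one.

These limitations come from perfectly tuned networks. The counterexamples use units with exactly equal biases. Linear time is forced by a chain whose units are so evenly balanced that one end decides the value of the other. A physical network is never tuned this well. In this paper we ask: *if every bias is slightly noisy, how long does it take to find the exact global minimum, and on which topologies does the noise help?*

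We use the setting of smoothed analysis (Spielman & Teng, 2004), in its bounded-density form (Beier & Vöcking, 2006). Noise of size $1/\phi$ summed over $L$ units has size about $\sqrt L/\phi$. It should therefore overcome a bounded number of weights when $L$ is about $\phi^2$. This is the heuristic of Imry and Ma (1975). On a simple chain it reduces to a statement about a random walk. With cycles it does not, because each competing solution adapts to the noise and the solutions have no useful order. We prove that the exponent 2 is nevertheless correct for every bounded width and all weights.

Several lines of work come close to this question. Gamarnik, Goldberg, and Weber (2014) obtain near-optimal local algorithms for random networks of bounded degree. Their results for soft interactions require the interactions to be weak compared with the random biases, and here we treat the opposite regime. Brunsch, Cornelissen, Manthey, and Röglin (2013) give smoothed bounds for belief propagation on matching and flow problems, and these are polynomial in the network size. For spin systems without monotonicity, the rigorous forms of the Imry–Ma argument control spatial averages rather than individual units (Aizenman & Wehr, 1990; Dario, Harel, & Peled, 2021).

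The closest quantitative result is due to Šrámek, Brejová, and Vinař (2007). They use a random walk to prove a quadratic-times-logarithmic law for the merging of Viterbi paths in symmetric *two-state* chains, and note that their method does not readily extend to more states. With more states, merging corresponds to a max-plus matrix product having rank one. Mairesse (1997) studied this memory-loss property, and Merlet (2010) proved it generic for identically distributed matrices, without a rate in terms of the noise. Kennedy-Cochran-Patrick, Sergeev, and Berežný (2019) bound the time to rank one when all the matrices share a dominant loop. Our Theorem 3.2 gives the optimal dependence on the noise for any fixed number of states, and allows a different distribution at every step. To our knowledge, neither it nor the resulting bounds for networks were known.

The paper is organized as follows. Section 2 defines the model. Section 3 proves the upper bound and presents two algorithms. Section 4 contains the negative results. Section 5 treats cycle-cutsets and arbitrary topologies, and Section 6 summarizes. The memory-loss theorem is proved in the appendix.

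## 2. Energy Minimization with Noisy Biases

Minimizing the energy is the same as maximizing the goodness

$$G(X)=\sum_{i<j}w_{i,j}X_iX_j+\sum_i\theta_iX_i,\qquad X\in\{0,1\}^n,\quad n\ge2 .$$

Two units are neighbors when the weight between them is nonzero.

DEFINITION **2.1** For $\phi\ge1$, a network is *$\phi$-noisy* if its weights are fixed numbers in $[-1,1]$ and its biases are independent random variables, each with a density bounded by $\phi$.

For example, an adversary may choose all weights and biases, after which each bias receives independent Gaussian noise of standard deviation $1/\phi$. The biases are drawn once, and the task is to optimize the network that was drawn.

An activated unit reads its neighbors' registers and rewrites its own. Registers may hold real numbers. A fair scheduler may activate any set of units in each step, provided that every unit is activated infinitely often. A *round* is a minimal period in which every unit is activated. An algorithm is *uniform* if all units run the same program, and *self-stabilizing* if it works from any initial register contents. We measure time in rounds.

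The *field* of unit $v$ is

$$h_v=\max_{X_v=1}G-\max_{X_v=0}G .$$

It equals $\theta_v$ plus a function of the other biases, so it is almost surely nonzero. Hence the optimum is unique, and it has $X_v=1$ exactly when $h_v>0$.

For $R\ge1$, let $N(v,R)$ be the network induced on the units within distance $R$ of $v$. Its *rim* is the set of units at distance exactly $R$.

DEFINITION **2.2** Unit $v$ is *$R$-screened* if its field in $N(v,R)$ stays the same under every change of the rim biases.

LEMMA **2.1** *If $v$ is $R$-screened, its field in the whole network equals its field in $N(v,R)$. This remains true after any change of the biases at distance $R$ or more.*

*Proof:* Let $h$ be the field in $N(v,R)$. Clamping the units outside $N(v,R)$ only shifts the rim biases and adds a constant. For every clamping, the best goodness with $X_v=1$ therefore exceeds the best with $X_v=0$ by exactly $h$. Now maximize over the clampings. □

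DEFINITION **2.3** A network is *$k$-thin* if, whenever the units within some distance of some unit are deleted, each remaining connected component was joined to the deleted units by at most $k$ edges.

Forests are 1-thin, whatever their degrees. Rings are 2-thin, and a grid strip of width $b$ is $4b$-thin. A network is $k$-thin if each biconnected component has fewer than $k$ independent cycles, because the edges in the definition form a minimal cut. The total number of cycles in a thin network is unrestricted.

## 3. The Algorithms

Both algorithms rest on the following theorem.

THEOREM **3.1** *For every $k$ there is a constant $C_k$ such that, for $0<\delta<1$, in every $k$-thin $\phi$-noisy network, with probability at least $1-\delta$ all units are $R$-screened for*

$$R=\lceil C_k\,\phi^2\log(n/\delta)\rceil .$$

We first show that information is lost along a single path, and then deal with branching.

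### 3.1 Loss of memory along a trellis

A *trellis* consists of layers $S_0,\dots,S_L$, each a nonempty set of at most $K$ states, and independent random real matrices $A_1,\dots,A_L$. The matrix $A_t$ is indexed by $S_{t-1}\times S_t$. A path $x$ chooses one state in each layer, and its score is $\sum_tA_t(x_{t-1},x_t)$.

For an interval $I=[a,b]$ of layers, let $A_I(p,q)$ be the best score of a path from $p\in S_a$ to $q\in S_b$. Thus $A_I$ is the max-plus product of $A_{a+1},\dots,A_b$. We say that $I$ *forgets* if $A_I(p,q)=f(p)+g(q)$ for some functions $f$ and $g$.

THEOREM **3.2** *For every $K$ there is a constant $c_K$ with the following property. Suppose that for all $t,p,p',q,q'$:*

- *(T1) if $q\ne q'$, then $A_t(p,q)-A_t(p',q')$ has a density bounded by $\phi$;*
- *(T2) $|A_t(p,q)-A_t(p',q)|\le B$.*

*Then every interval of length at least $c_K(1+B\phi)^2$ forgets with probability at least $1/2$.*

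The proof is in the appendix.

### 3.2 Screening in a branching network

*Proof of Theorem 3.1:* Fix $v$ and work inside $N(v,R)$. We use the layering partition (Chepoi & Dragan, 2000).

For $1\le t\le R$, a *branch* of depth $t$ is a connected component of the units at distance at least $t$ from $v$. Its *head* consists of its units at distance exactly $t$. Its *children* are the branches of depth $t+1$ that it contains. The whole of $N(v,R)$ is the branch of depth 0, with head $\{v\}$. Every edge leaving a branch joins its head to its parent's head. By thinness there are at most $k$ such edges, and so every head has at most $k$ units.

Let $C$ be a branch and $p$ an assignment to its parent's head. Let $m_C(p)$ be the maximum, over assignments to $C$, of the sum of the terms of $G$ that involve a unit of $C$. Then

$$m_C(p)=\max_q\Big\{g_C(p,q)+\sum_{C'\text{ child of }C}m_{C'}(q)\Big\}. \tag{1}$$

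Here $q$ ranges over assignments to the head of $C$. The function $g_C$ collects the biases of that head, the edges inside it, and the edges to the parent's head.

Call a branch of depth $1,\dots,R-1$ *settled* if every change of the rim biases alters $m_C$ by an additive constant. Branches of depth $R$ count as unsettled. By (1), a branch of depth less than $R$ whose children are all settled is settled. If all branches of depth 1 are settled, then $v$ is $R$-screened.

Suppose $v$ is not $R$-screened. Start from an unsettled branch $C_1$ of depth 1, and repeatedly pass to the unsettled child with the fewest units. This gives unsettled branches $C_1\supset\dots\supset C_R$. Call step $t$ a *fork* if $C_t$ has an unsettled child other than $C_{t+1}$. Each fork at least halves the number of units, so there are at most $\log_2n$ forks.

There are at most $n$ descending sequences $C_1\supset\dots\supset C_R$, and they depend only on the topology. Fix one. Define a trellis whose states in layer $t$ are the assignments to the head of $C_t$, and put

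$$A_t(p,q)=g_{C_t}(p,q)+\sum_{C'\text{ child of }C_t,\ C'\ne C_{t+1}}m_{C'}(q),\qquad 1\le t\le R-1 .$$

The matrix $A_t$ depends only on the biases in $C_t\setminus C_{t+1}$, so the matrices are independent. If $q$ and $q'$ differ at unit $u$, then $A_t(p,q)-A_t(p',q')$ is $\pm\theta_u$ plus a function of other biases. Hence (T1) holds. Condition (T2) holds with $B=k$, and we may take $K=2^k$.

Let $\ell=\lceil c_K(1+k\phi)^2\rceil$, and take $N=\lfloor(R-1)/\ell\rfloor$ consecutive intervals of length $\ell$. They forget independently, each with probability at least $1/2$. If $Z$ of them forget, then $\mathbb E\,2^{-Z}\le(3/4)^N$, and so

$$\Pr(Z\le\log_2n)\le n(3/4)^N .$$

Now return to the sequence of unsettled branches. Suppose that an interval $[a,b]$ forgets and none of the steps $a+1,\dots,b$ is a fork. A change of the rim biases alters each of its matrices by a constant. By (1), after any such change,

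$$m_{C_{a+1}}(p)=\max_q\{f(p)+g(q)+m_{C_{b+1}}(q)\}+\text{const}=f(p)+\text{const}.$$

Then $C_{a+1}$ is settled, a contradiction. So every interval that forgets contains a fork, and $Z\le\log_2n$ for this sequence.

A union bound over $v$ and over the sequences bounds the failure probability by $n^3(3/4)^N$. This is at most $\delta$ when $C_k$ is large enough. □

### 3.3 An activation function for trees

Algorithm *activate* cannot take advantage of screening. A unit in the middle of a chain is not treated as a tree node until the tree-directing phase reaches it. We therefore omit that phase, and let each unit send a goodness difference to every neighbor. The result is Pearl's (1988) max-product rule, and only its analysis here is new.

---
**Algorithm activate-without-root (unit $i$):**

1. For each neighbor $j$, let $h=\theta_i+\sum_{l\ne j}M_{l\to i}$ and set $M_{i\to j}=\max\{0,h+w_{i,j}\}-\max\{0,h\}$.
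2. Set $X_i=1$ if $\theta_i+\sum_lM_{l\to i}>0$, and $X_i=0$ otherwise.

---

THEOREM **3.3** *On a $\phi$-noisy tree, the following holds with probability at least $1-\delta$. From every initial state and under every fair scheduler, activate-without-root reaches the global optimum within $O(\phi^2\log(n/\delta))$ rounds and stays there.*

*Proof:* Step 1 is recurrence (1) for the difference $m_C(1)-m_C(0)$. We claim that at all times after $t\ge1$ rounds, $M_{i\to j}$ is the exact value of this difference for the units on $i$'s side within distance $t$ of $j$, for some choice of the biases at distance exactly $t$.

For $t=1$, absorb the values read by $i$ into its bias. The induction step is the recurrence, since different neighbors of $i$ lead to disjoint subtrees.

After round $R+1$, therefore, $X_v$ is determined by the sign of the field of $v$ in $N(v,R)$ with some rim biases. Theorem 3.1 and Lemma 2.1 finish the proof. □

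### 3.4 An algorithm for cyclic networks

For networks with cycles we use the standard self-stabilizing collection of neighborhoods (Awerbuch & Varghese, 1991). The biases are almost surely distinct, so they serve as names.

---
**Algorithm activate-by-views (unit $i$):**

1. Replace the register by a list $V_i^0,V_i^1,\dots$, where $V_i^0=\theta_i$. For every $r$ such that all neighbors have an entry $V_j^r$, let $V_i^{r+1}$ consist of $\theta_i$ and the pairs $(w_{i,j},V_j^r)$.
2. For $r=1,2,\dots$, reconstruct $N(i,r)$ from $V_i^{r+1}$, skipping malformed entries. Stop at the first $r$ for which the field of $i$ has the same strict sign under all zero/one clampings of the rim. Set $X_i$ according to that sign. If there is no such $r$, leave $X_i$ unchanged.

---

THEOREM **3.4** *If all units are $R$-screened, then activate-by-views holds the global optimum from the end of round $R+2$ on, from every initial state and under every fair scheduler. On a $k$-thin $\phi$-noisy network it thus takes $O_k(\phi^2\log(n/\delta))$ rounds with probability at least $1-\delta$.*

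*Proof:* By induction, the entries $V^0,\dots,V^{t-1}$ are present and correct at all times after $t$ rounds. A test that succeeds on a correct entry gives the optimal value, because the global optimum is also optimal given its own rim values. The test succeeds at $r=R$, since clamping the rim is equivalent to giving it very large positive or negative biases. □

Neither algorithm needs to know $n$, $\phi$ or $k$. The second uses unbounded registers and local computation, so it is a statement about parallel time rather than a practical activation function.

### 3.5 An example

Take a chain with all weights 1 and biases $\theta_i=\xi_i-\deg(i)/2$. Its goodness is

$$G(X)=-\tfrac12\,\#\{i:X_i\ne X_{i+1}\}+\sum_i\xi_iX_i . \tag{2}$$

If all $\xi_i$ are zero except the first, then the sign of $\xi_1$ decides every unit, and linear time is necessary.

Now let the $\xi_i$ be uniform on $[-1/(2\phi),1/(2\phi)]$. At an interior unit, step 1 of *activate-without-root* adds $\xi_i$ to the incoming value and truncates the result to $[0,1]$. The values perform a random walk between two walls, which forgets its starting point after about $\phi^2$ steps. On a strip, the values become vectors and there are no such walls. Theorem 3.2 says that the time scale is still $\phi^2$.

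## 4. Negative Results

The results of this section hold for every algorithm under the synchronous scheduler, which activates all units in every step. The algorithm may be randomized, non-uniform and properly initialized. It may know the weights and the distributions of the biases. We use only the fact that after $r$ rounds, a unit has learned nothing about the biases at distance greater than $r$.

### 4.1 The bound is tight on chains

THEOREM **4.1** *Let $2\le\phi\le n^{1/4}$ and $r=\lfloor\phi^2\log_2n/128\rfloor$. There is a $\phi$-noisy chain on which every algorithm is at the optimum after $r$ rounds with probability $o(1)$, as $n\to\infty$.*

*Proof:* Use the chain (2), and mark $\lfloor n/(2r+3)\rfloor$ disjoint windows of $2r+3$ units. The two end units of a window are its *posts*, and the rest is its *core*. The $\xi_i$ are uniform on $[-3,3]$ at the posts and uniform on $[-1/(2\phi),1/(2\phi)]$ elsewhere.

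Call a core *quiet* if the sum of the $\xi_i$ over each of its subintervals lies in $(-1,1)$. Suppose the core is quiet and both posts have $\xi_i>1$. Then both posts are 1 in the optimum. So is the whole core, because flipping a maximal run of zeros gains 1 from its ends and loses less than 1 from its biases. Similarly, if both posts have $\xi_i<-1$, the whole core is 0.

Each of these two events for the posts has probability $1/9$, and the middle unit cannot see the posts. Given a quiet core, one of them contradicts its output.

To estimate the probability of a quiet core, split it into groups of at most $b=\lfloor\phi^2/4\rfloor$ units, using as few groups as possible. By Kolmogorov's inequality, the partial sums within a group stay in $(-1/4,1/4)$ with probability at least $1-16b/(12\phi^2)\ge2/3$. By symmetry, with probability at least $1/4$ they do so and the group's total also has the sign opposite to the preceding running total.

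If this happens in every group, all running totals lie in $(-1/2,1/2)$, and the core is quiet. There are at most $16r/\phi^2+2$ groups, so this has probability at least $n^{-1/4}/16$.

Fix the algorithm's random bits. Each window now produces an error with probability $\Omega(n^{-1/4})$, through an event that depends only on its own biases. There are $\Omega(\sqrt n/\log n)$ windows, so an error occurs with probability $1-o(1)$. □

### 4.2 Bounded treewidth is not enough

Sequential dynamic programming takes linear time on every network of bounded treewidth. One might therefore expect a bound polynomial in $\phi$ and $\log n$ for all such networks. No such bound exists.

THEOREM **4.2** *There are arbitrarily large $\phi$-noisy networks with degree at most 30, treewidth at most 51 and $\phi=O(\log^2n)$, on which every algorithm errs with probability at least $1/2-o(1)$ after $n^{1/5}$ rounds.*

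The construction lets a signal choose, at every scale, a route on which the noise nearly cancels. Its geometry is that of a hierarchical lattice (Derrida & Griffiths, 1989).

*Proof (by counter example):* A *module* of level 0 is a single unit, which is both its input and its output. A module of level $g+1$ contains ten pairs $(D_i,D_i')$ of modules of level $g$. It also has twelve new units: an input $a$, an output $b$, and hidden units $y_1,\dots,y_5,z_1,\dots,z_5$. Its new constraints are

$$\mathrm{out}(D_i)+\mathrm{in}(D_i')-1=0\qquad(1\le i\le10),$$

$$a+\sum_i\mathrm{in}(D_i)-2\sum_jy_j=0,\qquad b+\sum_i\mathrm{out}(D_i')-2\sum_jz_j=0 .$$

An assignment is *valid* if it satisfies all constraints. By induction and parity, the input equals the output in every valid assignment. Moreover, any choice of the ten values $\mathrm{in}(D_i)$ extends to a valid assignment.

Take a module of level $h$, and let $\sigma=10^{-5}/h^2$. The goodness is $S(X)=\sum\xi_iX_i$ minus $1/8$ times the sum of the squared left sides of the constraints. The $\xi_i$ are independent and uniform on $[-\sigma,\sigma]$. We also add to the bias of the top input an independent variable $\zeta$, uniform on $[-1,1]$.

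No two units share more than one constraint, so all weights lie in $[-1,1]$. Each unit is in at most two constraints, each with at most 16 units, so the degree is at most 30. A tree decomposition has one bag for each module, holding its own units and the inputs and outputs of its twenty submodules. These bags have at most 52 units. We have $20^h\le n\le2\cdot20^h$, and the input and output are at distance at least $2^h$. For large $h$, this exceeds $n^{1/5}$.

For any module, let $S^0$ and $S^1$ be the best values of $S$ over its valid assignments with input 0 and 1. Put $\Delta=S^1-S^0$ and $S^*=\max\{S^0,S^1\}$.

*The differences $\Delta$ are small.* The input can be flipped by flipping any one pair and adjusting the twelve new units. Hence

$$|\Delta|\le\min_i|\Delta(D_i)-\Delta(D_i')|+12\sigma. \tag{3}$$

Let $p(t)$ be the supremum over levels of $\Pr(|\Delta|>t)$. We show $p(24\sigma)\le1/4$ by induction on the level. Split $[-24\sigma,24\sigma]$ into four equal parts. Two independent copies of $\Delta$ fall in the same part with probability at least $(3/4)^2/4=9/64$. Since $(55/64)^{10}<1/4$, the induction step follows from (3).

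Inequality (3) also gives $p(2t+12\sigma)\le(2p(t))^{10}\le p(t)^2$ whenever $p(t)\le1/4$. Iterating, $p(36\sigma2^j)\le4^{-2^j}$. Choose $3h\le2^j\le6h$, and put $T=216h\sigma$. Then $p(T)\le64^{-h}$. So with probability $1-o(1)$, every module has $|\Delta|\le T$. Assume this from now on.

*The optimum is valid.* Put $U=20T+24\sigma$. We claim that an assignment to a module of level $g$ that violates $d$ constraints has $S\le S^*+gdU$. This is clear for $d=0$. For $d\ge1$, induction gives

$$S\le\sum_DS^*(D)+(g-1)dU+12\sigma,$$

where the sum is over the twenty submodules. Also $S^*\ge\sum_DS^*(D)-20T-12\sigma$. The claim follows.

Our choice of $\sigma$ gives $hU+T<1/8$, and each violation costs at least $1/8$. So every invalid assignment is worse than the best valid assignment with the same input.

The optimal output therefore equals the optimal input, which is 1 exactly when $\Delta+\zeta>0$. Since $T=o(1)$, it agrees with the sign of $\zeta$ with probability $1-o(1)$. After $n^{1/5}$ rounds, the output unit's value is still independent of $\zeta$. □

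## 5. Extensions to Arbitrary Networks

### 5.1 Networks with a small cycle-cutset

A *cycle-cutset* is a set of units whose removal leaves a forest. A network with a one-unit cutset need not be thin, since that unit may have many neighbors. Conditioning on the cutset, as Pinkas and Dechter do, still gives screening. Here the conditioning occurs only in the proof, so no algorithm has to find the cutset.

THEOREM **5.1** *If a $\phi$-noisy network has a cycle-cutset of size $c$, then with probability at least $1-\delta$, activate-by-views finds its optimum in*

$$O\big((c+1)\,\phi^2\,(c+\log(n/\delta))\big)$$

*rounds. The implied constant is absolute.*

*Proof:* Fix $v$. Let $Y$ be the cutset together with $v$, and let $F$ be the forest on the other units. Clamping $Y$ to an assignment $y$ shifts the biases of its neighbors in $F$. Apply these shifts one unit at a time, in a fixed order.

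Over all $v$, all $y$ and all intermediate stages, we get at most $n^22^{c+1}$ forests, each of them $\phi$-noisy. By Theorem 3.1, with probability at least $1-\delta$ every unit in every one of them is $\rho$-screened, where $\rho=O(\phi^2(c+\log(n/\delta)))$.

Since $|Y|\le c+1$, there is an $a\le c(\rho+1)$ such that no unit of $Y$ has distance from $v$ in $(a,a+\rho+1]$. Put $R=a+\rho+1$, and let $Y_0$ be the part of $Y$ in $N(v,R)$. Consider assignments $y$ that vanish outside $Y_0$, and restrict the corresponding forests to $N(v,R)$.

A neighbor $u\in F$ of $Y_0$ is within distance $a+1$ of $v$. Its radius-$\rho$ neighborhood in $F$ therefore lies inside $N(v,R)$, and it is at distance at least $\rho$ from the rim. By Lemma 2.1, its field $h$ in each restricted forest does not depend on the rim biases.

Shifting the bias of $u$ by $s$ changes the optimum by $\max\{0,h+s\}-\max\{0,h\}$. Sum these changes, and add the terms of $G$ that lie inside $Y_0$. It follows that the optimum given $y$, minus the optimum given the all-zero assignment, does not depend on the rim biases. Since $v\in Y_0$, neither does the field of $v$. Thus $v$ is $R$-screened, and Theorem 3.4 applies. □

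### 5.2 Linear time is never necessary

THEOREM **5.2** *Fix $\phi$ and $\varepsilon>0$. On every $\phi$-noisy network, of any topology, activate-by-views finds the optimum within $\lceil\varepsilon n\rceil+2$ rounds with probability $1-e^{-\Omega(n)}$.*

*Proof:* Fix $v$, put $R=\lceil\varepsilon n\rceil$, and let $U_t$ be the set of units at distance $t$ from $v$. We may assume that the rim is nonempty.

At most $R/4$ of the sets $U_t$ have more than $b=\lceil4/\varepsilon\rceil$ units. So there are at least $R/2-2$ indices $t\in[1,R-2]$ for which both $U_t$ and $U_{t+1}$ have at most $b$ units. Call them $t_0<t_1<\dots<t_L$.

Form a trellis whose states in layer $i$ are the assignments to $U_{t_i}$. Let $A_i(p,q)$ be the best sum of the terms of $G$ whose farthest unit has distance in $(t_{i-1},t_i]$, given $p$ and $q$. These matrices are independent and do not involve the rim biases. They satisfy (T1) and (T2), with $K=2^b$ and $B=b^2$.

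By Theorem 3.2, some interval forgets with probability $1-e^{-\Omega(n)}$. The best contribution of everything beyond its first layer is then $f(p)$ plus a constant, whatever the rim biases. So $v$ is $R$-screened. Take a union bound over $v$ and apply Theorem 3.4. □

## 6. Conclusions

The results of the paper are these:

1. With noisy biases, exact energy minimization on trees and on $k$-thin networks takes $\Theta(\phi^2\log n)$ rounds, for fixed $k$ and $2\le\phi\le n^{1/4}$. The upper bound holds for all $\phi\ge1$ and is achieved by uniform self-stabilizing algorithms. On trees, the algorithm is a simple activation function.

2. A product of independent max-plus matrices satisfying (T1) and (T2) loses its memory within $O_K((1+B\phi)^2)$ steps with constant probability. The dependence on $\phi$ is optimal, since a smaller exponent would contradict Theorem 4.1 by way of Section 3.2.

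3. A bounded cycle-cutset gives logarithmic time, and for fixed $\phi$ every topology gives sublinear time. Bounded degree and treewidth do not give a bound polynomial in $\phi$ and $\log n$.

Our constants $C_k$ grow very quickly with $k$, and we have not tried to optimize them. Theorem 4.2 uses noise of size $1/\log^2n$, so it leaves open whether bounded degree and treewidth give logarithmic time when $\phi$ is constant. It would also be useful to replace *activate-by-views* by an activation function with a few numbers per edge.

## A. Appendix

*Proof of Theorem 3.2.* We may assume $K\ge2$. Multiplying all scores by $\phi$, we may also assume $\phi=1$, with $B$ replaced by $B\phi$.

The plan is to show that the scores of two disjoint optimal paths over $L$ steps are unlikely to be much closer than $\sqrt L$. Condition (T2) forces them to be within $2B$, so disjoint optimal paths cannot persist. The first statement is proved by downward induction on the number of disjoint optimal paths.

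For a random finite set $Z$ of reals, define

$$Q(Z,s)=\sup_z\Pr\big(Z\cap[z-s,z+s]\ne\emptyset\big).$$

A random variable is treated as a one-element set. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): there is an absolute constant $C_0$ such that, for independent $Y_i$ and $0<s_i\le s$,

$$Q\Big(\sum_iY_i,\ s\Big)\le C_0\,s\,\Big(\sum_is_i^2\big(1-Q(Y_i,s_i)\big)\Big)^{-1/2}. \tag{4}$$

**Definitions.** The length of $I=[a,b]$ is $|I|=b-a$, and its matrices are $A_{a+1},\dots,A_b$. A *geodesic* of $I$ is a best path between a given state of $S_a$ and a given state of $S_b$.

By (T1) and independence, two different paths with the same endpoints almost surely have different scores. So $I$ has at most $K^2$ geodesics. A restriction of a geodesic is a geodesic, and two geodesics that agree at two layers agree between them.

The *rank* $r(I)$ is the minimum, over the layers of $I$, of the number of states visited by the geodesics of $I$. If $r(I)=1$, all geodesics pass through one state, and so $I$ forgets.

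Paths are *disjoint* if they differ in every layer. A family $x^1,\dots,x^j$ of pairwise disjoint geodesics of $I$ is *tight* if

$$\sum_iA_I(x^i_a,x^i_b)>\sum_iA_I(x^i_a,x^{\pi(i)}_b)\qquad\text{for every permutation }\pi\ne\mathrm{id}.$$

A tight family is also tight on every subinterval. Otherwise, a competing permutation on the subinterval could be extended in both directions along the family.

Let $D(I)$ be the set of score differences of two disjoint geodesics of $I$. Let $D_j(I)$ be the subset arising from two members of a tight family of size $j$. Define

$$Q_j(\varepsilon)=\sup Q\big(D_j(I),\ \varepsilon\sqrt{|I|}\big),$$

where the supremum is over all trellises with at most $K$ states per layer that satisfy (T1), and over all their intervals. We will prove:

$$Q_j(\varepsilon)\to0\ \text{ as }\ \varepsilon\to0,\qquad\text{for }j=K+1,K,\dots,2. \tag{5}$$

The case $j=K+1$ is trivial. Points 1 and 2 below are general facts. Points 3–6 form the induction step, and point 7 deduces the theorem.

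**1. Passing to a larger interval costs a factor of $K^8$.** Let $J\subseteq H$, and fix the matrices outside $J$. The score of a geodesic of $H$ is its score on $J$, plus an entry of the product to the left of $J$, plus an entry of the product to the right. Hence the score difference of two geodesics of $H$ is their difference on $J$ plus one of at most $K^8$ fixed numbers.

**2. High rank yields a tight family.** Put $\mu=K^4K!$, and take any $\mu$ consecutive subintervals of $I$, each of positive length. Suppose $r(I)\ge j\ge2$. We claim that on one of these subintervals, some $j$ geodesics of $I$ form a tight family. The family can be chosen to contain any two prescribed disjoint geodesics of $I$.

Each pair of geodesics agrees on an interval of layers, possibly empty. So there are fewer than $K^4$ steps at which some pair starts or stops agreeing. Some run of $K!$ consecutive subintervals therefore contains no such step. On this run, any two geodesics are identical or disjoint, and at least $j$ of them are different. Choose $j$ different ones, $x^1,\dots,x^j$, including the prescribed pair.

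Suppose this family is tight on none of the $K!$ subintervals. On each of them choose a permutation other than the identity whose total score is at least that of the family. Two of the $K!+1$ partial products of these permutations coincide. So over some nonempty stretch of subintervals, the permutations compose to the identity.

Concatenating the corresponding best paths gives $j$ paths on this stretch with the same endpoints as the $x^i$, and with total score at least as large. Each must then be a geodesic, and hence equal to its $x^i$. This is impossible, because the first permutation is not the identity.

**3. The induction hypothesis handles intervals of rank greater than $j$.** Fix $2\le j\le K$, and assume (5) for $j+1$. Let $D^+(I)=D(I)$ if $r(I)>j$ or $|I|<\mu$, and let $D^+(I)$ be empty otherwise.

If $|I|\ge\mu$, split $I$ into $\mu$ subintervals of length at least $|I|/(2\mu)$. Points 1 and 2 give

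$$Q\big(D^+(I),\varepsilon\sqrt{|I|}\big)\le\mu K^8\,Q_{j+1}\big(\varepsilon\sqrt{2\mu}\big).$$

If $|I|<\mu$, apply (T1) to the at most $K^4$ pairs of entries in the first step, and then apply point 1. This bounds the same quantity by $2K^{12}\varepsilon\sqrt\mu$. In both cases the bound tends to zero with $\varepsilon$, uniformly in $I$.

**4. Cut the interval where its rank starts to drop.** Fix $0<\alpha\le1/4$ and $0<\beta\le1/6$. Divide $I$ from left to right into *pieces* $J_1,\dots,J_m$. Each piece is the shortest interval of positive length with $\Pr(r(J)\le j)\ge\alpha$, except that the last piece may end before this happens. The division depends only on the distributions.

For a piece $J$ of length at least 2, let $J^-$ be $J$ without its last step, and let $E_J$ be the event $r(J^-)>j$. For a piece of length 1, let $J^-=J$ and let $E_J$ be the sure event. By minimality,

$$\Pr(E_J)\ge1-\alpha .$$

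Apply point 3 to $J^-$, whose length is at least $|J|/2$, and then apply point 1. We obtain a function $\eta(\varepsilon)\to0$, independent of the trellis and of $\alpha$ and $\beta$, with the following property. For every interval $H\supseteq J$ and every $z$, conditionally on the matrices outside $J$,

$$\Pr\Big(E_J\text{ holds and }D(H)\text{ has a point within }\varepsilon\sqrt{|J|}\text{ of }z\Big)\le\eta(\varepsilon). \tag{6}$$

If some piece has length at least $\beta|I|$, then (6) with $H=I$ gives

$$Q\big(D_j(I),\varepsilon\sqrt{|I|}\big)\le\alpha+\eta\big(\varepsilon/\sqrt\beta\big). \tag{7}$$

In points 5 and 6, assume instead that every piece is shorter than $\beta|I|$.

**5. The score difference becomes a sum of independent terms.** The pieces $J_2,\dots,J_{m-2}$ have total length at least $|I|/2$. Among them, those with even indices or those with odd indices have total length at least $|I|/4$. Call these pieces *free*, and call the pieces adjacent to them *walls*.

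A wall is *good* if its rank is at most $j$. The walls are good independently, each with probability at least $\alpha$. In a good wall, take the first layer at which its geodesics visit at most $j$ states. Call this set of states its *gate*. A *block* is an interval between two consecutive gates.

Condition on the matrices of the walls. This fixes the gates and leaves the blocks independent.

A block $H$ has at most one tight family of size $j$ running from its first gate to its second. Indeed, such a family uses all states of both gates, and tightness singles out one bijection between them. Let $\pi_H$ be this bijection, or $\bot$ if there is no such family. Every tight family of size $j$ on $I$ passes through all the gates, so it restricts to this family on every block.

Suppose there is at least one block. Condition further on all the $\pi_H$, and on the matrices before the first gate and after the last. The blocks remain independent. If some $\pi_H=\bot$, then $D_j(I)$ is empty.

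Otherwise, choose two states of the first gate, in one of at most $K^2$ ways, and follow them through the bijections. Let $Y_H$ be the score difference of the two resulting paths on block $H$. The $Y_H$ are conditionally independent, and $Y_H\in D(H)$. By point 1, each element of $D_j(I)$ is one of these sums $\sum_HY_H$ plus one of at most $K^8$ fixed numbers.

**6. Enough of the terms are spread out.** Choose $\varepsilon_0>0$ with $K!\,\eta(\varepsilon_0)\le1/4$, and put $s_J=\varepsilon_0\sqrt{|J|}$.

Suppose both walls next to a free piece $J$ are good. Then $J$ is the only free piece in its block $H$. Let $q_J$ be the conditional value of $Q(Y_H,s_J)$, given the walls and $\pi_H$, maximized over the two states chosen in the first gate of $H$. Put $q_J=0$ if $\pi_H=\bot$.

Sum over the at most $K!$ bijections $\pi$, and use (6):

$$\mathbb E(q_J\mid\text{walls})\le\sum_\pi\Big(\Pr(E_J\text{ fails},\ \pi_H=\pi\mid\text{walls})+\eta(\varepsilon_0)\Big)\le\alpha+\tfrac14\le\tfrac12 .$$

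Let $\chi_J=1-q_J$ if both walls next to $J$ are good, and let $\chi_J=0$ otherwise. Then $0\le\chi_J\le1$ and $\mathbb E\chi_J\ge\alpha^2/2$. The variable $\chi_J$ depends only on $J$ and its two walls, so $\chi_J$ and $\chi_{J'}$ are independent unless $J$ and $J'$ share a wall.

For $V=\sum_{J\text{ free}}|J|\chi_J$ we therefore have

$$\mathbb EV\ge\alpha^2|I|/8,\qquad\operatorname{Var}V\le3\beta|I|^2 .$$

By Chebyshev's inequality, $V\ge\alpha^2|I|/16$ except with probability $768\beta/\alpha^4$.

The value of $V$ is fixed by the conditioning in point 5, and there is at least one block when $V>0$. When $V\ge\alpha^2|I|/16$ and no $\pi_H$ is $\bot$, apply (4) with $s=\varepsilon_0\sqrt{\beta|I|}$. Conditionally,

$$Q\Big(\sum_HY_H,\ s\Big)\le C_0\sqrt{\beta|I|/V}\le4C_0\sqrt\beta/\alpha .$$

Hence, for $\varepsilon\le\varepsilon_0\sqrt\beta$,

$$Q\big(D_j(I),\varepsilon\sqrt{|I|}\big)\le768\beta/\alpha^4+4C_0K^{10}\sqrt\beta/\alpha. \tag{8}$$

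Every interval satisfies (7) or (8). Let $\varepsilon\to0$, then $\beta\to0$, and then $\alpha\to0$. This proves (5) for $j$, and completes the induction.

**7. Disjoint geodesics cannot persist.** Let $I=[0,L]$ with $L>\mu$. Split $[0,L-1]$ into $\mu$ subintervals of length at least $(L-1)/(2\mu)$. If $r(I)\ge2$, point 2 gives geodesics $x$ and $y$ of $I$ that form a tight pair on one of them, say $J=[a,b]$.

Replace the states of $x$ in layers $a+1,\dots,b$ by those of $y$. Since $b<L$, this keeps the endpoints of $x$, so it cannot increase the score. By (T2), applied at steps $a+1$ and $b+1$, the score of $y$ on $J$ exceeds that of $x$ by at most $2B$. The same holds with $x$ and $y$ exchanged.

Thus $D_2(J)$ meets $[-2B,2B]$, and

$$\Pr\big(r(I)\ge2\big)\le\mu\,Q_2\Big(2B\sqrt{2\mu/(L-1)}\Big).$$

By (5), this is at most $1/2$ once $L\ge c_K(1+B)^2$, for a constant $c_K$ that depends only on $K$. □
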